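# Extremal Correlations Determine All Extremal Coefficients of Sparse, Non-degenerate Spatial Factor Models on Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heavy-tailed factor model $\mathbf X=A\mathbf Z+\mathbf E$ when the rows of $A$ are the values, at $d$ stations, of fixed continuous loading functions on a domain of dimension at least two. The loadings are assumed to be sparse and non-degenerate. In particular, different factors share no piece of a contour, and their peaks are in general position. No pure variable is required. We prove that, on every sufficiently dense network, the extremal correlation matrix determines all $2^d-1$ extremal coefficients *among all max-stable laws*. The result is stable. A law that matches the extremal correlations within $\varepsilon$ matches the limiting intensity of every exceedance event on $r$ stations, at a common quantile level, within a constant times $r\varepsilon$. This order is optimal. If no cluster lies in the closure of another, the number of factors and the loadings are also recovered, with error of the order of the error in the estimated correlations. The constants and the required density depend on the loading functions but not on $d$, and they are not explicit.

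**Keywords:** Extremes, Extremal coefficients, Identifiability, Latent model, $\ell_1$-rigidity, Soft clustering.

## 1. Introduction

Consider a random vector, indexed by a set $P$ of $d$ stations, that follows the linear factor model

$$\mathbf X=A\mathbf Z+\mathbf E. \tag{1}$$

The $K$ components of $\mathbf Z$ are independent, identically distributed, non-negative and regularly varying with index one. The noise $\mathbf E$ has a lighter tail. The matrix $A$ is non-negative with unit row sums, and we write its entries as $A_a(s)$ for $s\in P$ and $a\in[K]$. Maxima of $\mathbf X$ are attracted to a max-stable law with discrete spectral measure, whose extremal correlations are

$$\chi_A(s,t)=(A\odot A^\top)_{st}:=\sum_{a=1}^K A_a(s)\wedge A_a(t). \tag{2}$$

Extremal correlations can be estimated well even when $d$ is large. Questions of risk, however, involve many stations at once. For a vector $\mathbf Y$ with continuous margins $F_s$ in a max-domain of attraction, simultaneous exceedances are described by

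$$\nu(\{S\})=\lim_{q\downarrow0}q^{-1}\,\mathbb P\big\{\{s\in P:F_s(Y_s)>1-q\}=S\big\},\qquad \emptyset\neq S\subset P.$$

We call any measure $\nu$ on the non-empty subsets of $P$ with $\nu(s\in S)=1$ for all $s$ an *exceedance measure*. Its extremal correlations and extremal coefficients are

$$\chi_\nu(s,t)=\nu(s,t\in S),\qquad \theta_\nu(J)=\nu(S\cap J\neq\emptyset).$$

Knowing all the $\theta_\nu(J)$ is equivalent to knowing $\nu$. The exceedance measure of model (1) is

$$\mu=\sum_{a=1}^K\int_0^1\delta_{\{s\in P:\,A_a(s)>u\}}\,du, \tag{3}$$

with the mass of the empty set discarded. We ask whether $\chi_\nu=\chi_A$ forces $\nu=\mu$ when nothing else is assumed about $\nu$.

**Outline of the literature.** Adapting an idea of Bing et al. (2020), Boulin (2024) recovers $A$ from (2) when every factor has a pure variable, that is, a station loading on that factor alone. He then uses the fitted matrix to compute probabilities of regional rainfall extremes. Pure variables are also the basis of Boulin and Bücher (2025, 2026), while Gissibl et al. (2018) use a recursive structure. Kiriliouk and Zhou (2022) compute failure probabilities from a max-linear model fitted to pairwise summaries. Morris et al. (2019) fit spatial basis functions to pairwise extremal coefficients. These works pass from pairs to larger sets by means of a model.

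Without a model, pairwise information generally yields only bounds (Schlather and Tawn 2002; Yuen et al. 2020), and very different max-stable processes can share their extremal correlations (Strokorb et al. 2015). Molchanov and Schmutz (2027) determine which margins identify a Hüsler–Reiss law among all max-stable laws. For planar Gaussian storms, even the full bivariate margins do not suffice.

The closest positive result is due to Janßen et al. (2023). They relate our question to $\ell_1$-rigidity, the uniqueness of the decomposition of a metric into cuts (Deza and Laurent 1994, 1997), and they treat the case where $1-\chi$ is a line metric. Dewar (2025) studies a weaker property of configurations in polyhedral norms, namely uniqueness within a fixed dimension.

**Our contribution.** We show that spatial continuity can replace pure variables, and that it identifies the exceedance measure without any assumption on the competing law.

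Let $T\subset\mathbb R^p$, $p\ge2$, be bounded, open and connected. A *network* is a finite set $P\subset\bar T$, and its *mesh* is $\sup_{x\in\bar T}\operatorname{dist}(x,P)$.

**Condition (i).** The functions $A_1,\dots,A_K:\bar T\to[0,1]$ are continuous and non-constant, and $\sum_aA_a=1$.

The soft clusters are $G_a=\{x\in\bar T:A_a(x)>0\}$. The *front* of factor $a$ at level $u$ is

$$F_a(u)=\{x\in T: A_a(x)=u\text{ and }A_a\text{ is not constant near }x\}.$$

**Condition (ii).** Each $A_a$ has finitely many points of local extremum in $T\cap G_a$, and each of its zeros in $T$ is a limit of interior points of its zero set. There is a point $x_0\in T$ such that each $A_a$ either vanishes near $x_0$ or is differentiable at $x_0$ with non-zero gradient, and no two of these gradients are parallel.

**Condition (iii).** $\mathcal H^{p-1}\big(F_a(u)\cap F_b(v)\big)=0$ for all $a\ne b$ and all $u,v$.

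**Condition (iv).** There are three points of $T$ such that no $\bar G_a$ contains two of them.

In the plane, Condition (iii) holds when contours of different factors meet in finite sets. It excludes open regions where exactly two factors are active. Condition (iv) is the only sparsity requirement: it provides three sites that are pairwise asymptotically independent.

Section 2 adds a general position condition on the peaks of the loadings. It shows that $\chi_\nu=\chi_A$ then forces $\nu=\mu$ on every sufficiently dense network, with a Lipschitz bound that does not depend on $d$. When the clusters are not nested, $K$ and $A$ are identified too. Sections 3 and 4 turn these results into finite-sample guarantees.

The proof begins near $x_0$, where equalities in the triangle inequality do the work of pure variables. Using such equalities to constrain cuts is a classical idea (Deza and Laurent 1997; Cheeger and Kleiner 2010). The new ingredient is a continuation principle that spreads uniqueness from one small ball to the whole domain. A failure of uniqueness would produce an identity $\sum_a g_a\circ A_a=\text{const}$ on the stations, a discrete form of the abelian relations of web geometry (Blaschke and Bol 1938). Positivity of $\nu$ forces each $g_a$ to decrease and then increase, and we show that the relations arising in this way are trivial.

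**Notations.** We write $[K]=\{1,\dots,K\}$, and $\mathcal H^{p-1}$ for Hausdorff measure. For $J\subset P$, the measure $\nu_J$ is the image of $\nu$ under $S\mapsto S\cap J$, restricted to non-empty sets. The norm $\|\cdot\|_1$ is the sum of absolute values, and $\|\cdot\|_\infty$ is the largest absolute entry. A *loading matrix* is a non-negative matrix with unit row sums.

## 2. Identifiability

Stations close to the peak of a factor require one more condition.

**Condition (v).** Each $A_a$ has a unique maximiser $x_a^*$ in $\bar T$. For each $a$, the values $A_a(x_b^*)$, over those $b$ with $x_b^*\in\bar G_a$, are positive and pairwise distinct.

In particular, the peaks $x_a^*$ are distinct.

**Theorem 1.** *Assume Conditions (i)–(iv).*

**(a)** *Let $W\subset\bar T$ be compact and contain no global maximiser of any $A_a$. There is $h_0>0$ such that, on every network $P$ of mesh at most $h_0$, every exceedance measure with $\chi_\nu=\chi_A$ satisfies $\nu_{W\cap P}=\mu_{W\cap P}$.*

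**(b)** *If Condition (v) also holds, there is $h_0>0$ such that, on every network $P$ of mesh at most $h_0$, the only exceedance measure with $\chi_\nu=\chi_A$ is $\mu$. Thus every max-stable law with these extremal correlations has*

$$\theta(J)=\sum_{a=1}^K\max_{s\in J}A_a(s)\qquad\text{for all non-empty }J\subset P. \tag{4}$$

**Corollary 1.** *Under Conditions (i)–(iv), every max-stable process on $\bar T$ with extremal correlation function $\chi_A$ satisfies (4) for all finite non-empty $J\subset\bar T$.*

Approximate agreement on pairs also carries over to all orders.

**Theorem 2.** *Assume Conditions (i)–(v). There are $h_0>0$ and $M<\infty$, depending only on the loading functions, such that for every network of mesh at most $h_0$, every exceedance measure $\nu$ and every $J\subset P$,*

$$\|\nu_J-\mu_J\|_1\le M\,|J|\,\|\chi_\nu-\chi_A\|_\infty .$$

The order of this bound is optimal. The measure $\nu=(1-\varepsilon)\mu+\varepsilon\sum_{s}\delta_{\{s\}}$ has $\|\chi_\nu-\chi_A\|_\infty\le\varepsilon$, whereas $\theta_\nu(J)-\theta_\mu(J)\ge\varepsilon(|J|-K)$.

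To pass from $\mu$ to $A$, we exclude nested clusters.

**Condition (vi).** $G_a\not\subset\bar G_b$ for all $a\neq b$.

**Theorem 3.** *Assume Conditions (i)–(vi). There are $h_0,\varepsilon_0>0$ and $M<\infty$, depending only on the loading functions, with the following property. Let $P$ have mesh at most $h_0$, and let $A'$ be a loading matrix on $P$ with $K'\le K$ columns and $\varepsilon:=\|\chi_{A'}-\chi_A\|_\infty\le\varepsilon_0$. Then $K'=K$ and, after a permutation of columns,*

$$\max_{s\in P}\|A'(s)-A(s)\|_1\le M\varepsilon .$$

No continuity or sparsity is imposed on $A'$. The following example shows that the conditions hold for a large class of models without any pure variable.

**Example 1.** Let $\bar T$ be a polygon in the plane. Let $G_a=O_a\cap\bar T$, where the $O_a$ are interiors of polygons that meet $T$ and whose boundaries intersect pairwise in finite sets. Suppose that every point of $\bar T$ lies in at least three clusters and that Conditions (iv) and (vi) hold. Triangulate $\bar T$ so that each $G_a$ is the union of the open stars of the vertices it contains. At each vertex $v$, choose a probability vector with support $\{a:v\in G_a\}$, and interpolate linearly.

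Conditions (i)–(iii) hold for almost every choice of these vectors. Indeed, the positive vertex values of each factor are then distinct, so positive local extrema occur only at vertices. Suppose that $a$ and $b$ are both active on a triangle with vertices $v_1,v_2,v_3$. They cannot both be positive at the same single vertex only, since the opposite edge would lie in $\partial O_a\cap\partial O_b$. Hence $\det(1,A_a(v_i),A_b(v_i))_{i\le3}$ is a non-zero polynomial in the vertex values, and the two gradients are almost surely not parallel. Fronts at positive levels meet each edge at most once, and fronts at level zero lie in the $\partial O_a$. Fronts of different factors therefore meet in finite sets.

For such a choice, Condition (v) holds as soon as no peak lies on the boundary of a cluster.

**Remark 1.** Uniqueness fails for many familiar models. Suppose that $\nu$ charges three disjoint sets $S_1,S_2,S_3$ and their union. Remove a small mass from each of these four sets and add it to each of the three sets $S_i\cup S_j$. This changes $\nu$ but not $\chi_\nu$. In particular, for $d\ge3$, no exceedance measure that charges every non-empty subset is determined by its correlations.

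**Remark 2.** Condition (v) cannot be dropped from Theorem 1(b). Suppose that the peaks are unique and distinct, but that $A_a(x_b^*)=A_a(x_c^*)=u>0$ for distinct $a,b,c$. Take an arbitrarily dense network containing $x_b^*$, $x_c^*$ and no other station with $A_a=u$. Remark 1 applies to $\{x_b^*\}$, $\{x_c^*\}$ and $\{s\in P:A_a(s)>u\}$.

Some condition like (iv) is needed as well. If $\sum_a\max A_a\le2$, choose $w_a\ge\max A_a$ with sum $2$. The loadings $w_a-A_a$ have the same extremal correlations as $A$, but complementary exceedance sets.

**Remark 3.** The exceedance measure is the most one can hope to identify among all laws. The full distribution is not determined, because the Tawn–Molchanov model associated with $\mu$ has the same extremal coefficients (Strokorb and Schlather 2015).

## 3. Estimation

Let $\mathbf X_1,\dots,\mathbf X_n$ be observed from a strictly stationary process indexed by $P$, with continuous margins. Form $k=\lfloor n/m\rfloor\ge4$ block maxima of length $m$. Assume that their copula is positive quadrant dependent and converges, as $m\to\infty$, to an arbitrary extreme value copula with exceedance measure $\nu$.

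We use the madogram estimator of Boulin (2024). Let $\hat U_{i,s}$ be the rank of the $i$th block maximum at station $s$, divided by $k+1$, and set

$$\hat\chi(s,t)=\varphi\Big(\frac16\wedge\frac1{2k}\sum_{i=1}^k|\hat U_{i,s}-\hat U_{i,t}|\Big),\qquad \varphi(x)=2-\frac{1/2+x}{1/2-x}.$$

Given a sub-network $Q\subset P$, possibly $P$ itself, and a tolerance $\delta$, the loadings are estimated in two steps.

**(a)** Let $\hat K$ be the smallest number of columns of a loading matrix $\hat A$ on $Q$ with $|\chi_{\hat A}-\hat\chi|\le\delta$ on $Q\times Q$. Choose any such matrix.

**(b)** For $t\in P\setminus Q$, let $\hat A(t)$ minimise, over probability vectors $w\in\mathbb R^{\hat K}$,

$$\max_{s\in Q}\Big|\sum_a w_a\wedge\hat A_a(s)-\hat\chi(s,t)\Big|.$$

Each step becomes a linear program once the order of the entries in each column is fixed. For fixed $Q$ and $\hat K$, the number of programs is thus linear in $d$, although it grows very fast with $|Q|$ and $\hat K$.

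## 4. Statistical guarantees

Suppose that the strong mixing coefficients satisfy $\alpha(j)\le e^{-2cj}$ for some $c>0$. Let $\chi_m$ be the value of $\varphi$ at the population madogram of the block maxima, and put $d_m=\|\chi_m-\chi_\nu\|_\infty$. By the exponential inequality in Section 4 of Boulin (2024), there are $c_0,c_1>0$, depending only on $c$, such that the event

$$\mathcal E=\{\|\hat\chi-\chi_\nu\|_\infty\le\delta_n\},\qquad \delta_n=d_m+c_1\Big(\sqrt{\frac{\ln(kd)}k}+\frac{\ln k\,\ln\ln k\,\ln(kd)}k\Big),$$

has probability at least $1-d^{-c_0}$.

**Theorem 4.** *Let $A$ satisfy Conditions (i)–(v). There are $h_0,\delta_0>0$ and $M<\infty$, depending only on the loading functions, such that the following holds on $\mathcal E$ whenever $Q$ has mesh at most $h_0$.*

**(a)** *Whatever the limit law, for all $J\subset P$,*

$$\|\nu_J-\mu_J\|_1\le M|J|\big(\delta_n+\|\hat\chi-\chi_A\|_\infty\big).$$

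**(b)** *Suppose also that Condition (vi) holds, that $\chi_\nu=\chi_A$ and that $\delta_n\le\delta\le\delta_0$. Then $\hat K=K$ and, after a permutation of columns,*

$$\max_{s\in P}\|\hat A(s)-A(s)\|_1\le M\delta,\qquad \max_{\emptyset\ne J\subset P}\Big|\sum_a\max_{s\in J}\hat A_a(s)-\theta_\nu(J)\Big|\le M\delta .$$

By part (a), a pairwise check of fit controls exceedances of every order, even when the data follow no factor model. Part (b) gives an error of order $\delta$, the order obtained by Boulin (2024) with pure variables.

## 5. Discussion

Fitting a factor model to pairs and reading regional risk from the fit appears to rely heavily on the model. For the spatial models considered here, on a dense network and at a common quantile level, the pairwise coefficients leave no other possibility.

There are three limitations. First, the constants come from compactness and from Hoffman's bound, so we cannot say how dense a given real network must be, and $K$ does not grow with $n$. Second, Conditions (ii) and (iii) exclude open regions with only one or two active factors. The results thus complement the theory of pure variables and do not contain it. Third, the estimator establishes a rate, but it is not a practical algorithm.

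## Appendix A. Proofs of Section 2

Conditions (i)–(iii) are assumed throughout. In this appendix, $n$ indexes a sequence of networks.

### A.1 Cuts and fronts

A set $S$ *separates* two stations if it contains exactly one of them, and it *splits* $V$ if it separates two stations of $V$. If $\chi_\nu=\chi_A$, then

$$\nu(S\text{ separates }s,t)=2-2\chi_A(s,t)=\sum_a|A_a(s)-A_a(t)|=:D(s,t). \tag{5}$$

A *cut* of $V\subset P$ is an unordered partition of $V$ into two non-empty parts. Each set that splits $V$ induces a cut of $V$. We call $V$ *settled* if $\nu$ and $\mu$ give the same mass to every cut of $V$. Subsets of settled sets are settled.

A *decomposition* of $\nu$ is a family of finite measures $\nu^0,\nu^1,\dots,\nu^K$ on subsets of $P$ whose sum gives the same mass as $\nu$ to every cut of $P$. Thus we may share out the mass of $\nu$ and replace sets by their complements.

**Lemma 1.** *Let $\nu$ satisfy (5). Suppose that, for some decomposition and every $a\in[K]$, the function $s\mapsto\nu^a(s\in S)-A_a(s)$ is constant on $V$. Then $V$ is settled.*

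*Proof.* For $s,t\in V$ and $a\in[K]$,

$$\nu^a(s\in S,t\notin S)-\nu^a(t\in S,s\notin S)=A_a(s)-A_a(t).$$

Hence $\nu^a$ separates $s$ and $t$ with mass at least $|A_a(s)-A_a(t)|$. By (5), all these bounds are equalities, and $\nu^0$ does not split $V$. Equality means that $\nu^a(t\in S,s\notin S)=0$ whenever $A_a(t)\le A_a(s)$. So the traces on $V$ of the sets charged by $\nu^a$ are upper level sets of $A_a$. By the display, each non-trivial one has mass equal to the corresponding gap between consecutive values of $A_a$, as in (3). ∎

Let $T'$ be $T$ with the finitely many local extrema of Condition (ii) removed. It is open, connected and dense in $\bar T$. A *domain* is a non-empty connected open subset of $T'$.

A domain $U$ *bounds factor $a$ from below at $x$* if there are a neighbourhood $N$ of $x$ and a non-empty open set $O\subset U$ with $\sup_OA_a\le\inf_NA_a$. Bounding from above is defined symmetrically. If both hold, $U$ *brackets* $a$ at $x$.

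**Lemma 2.** *Let $U$ be a domain.*

**(a)** *Suppose that $A_a\not\equiv0$ on $U$, and let $u\in A_a(U)$. Put $U^+=U\cap\{A_a>u\}$. Put $U^-=U\cap\{A_a<u\}$ if $u>0$, and let $U^-$ be the interior of $U\cap\{A_a=0\}$ if $u=0$. Then $F_a(u)\cap U$ lies in the closures of both $U^+$ and $U^-$, and it has positive $\mathcal H^{p-1}$-measure.*

**(b)** *$U$ brackets every factor at every point of $U$.*

**(c)** *At any $x\in T\cap\bar U$, the domain $U$ bounds each factor $a$ on at least one side. It brackets $a$ unless $x\in F_a(\inf_UA_a)\cup F_a(\sup_UA_a)$.*

*Proof.* (a) For $u>0$, the statement on closures holds because $U$ contains no positive local extremum. For $u=0$, it follows from Condition (ii) and the definition of a front. Since $A_a$ is not constant on the connected set $U$, the front meets $U$. Thus $U\setminus F_a(u)=U^+\sqcup U^-$ is disconnected, and Lemma 8 shows that the front is not null.

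(b) If $A_a(x)>0$, then $A_a$ takes both larger and smaller values in $U$. If $A_a(x)=0$, then $A_a$ vanishes on an open subset of $U$, and it is either identically zero on $U$ or positive somewhere in $U$.

(c) If $A_a\equiv0$ on $U$, then $U$ bounds $a$ from below. Otherwise $A_a(x)>\inf_UA_a$ or $A_a(x)<\sup_UA_a$, and each inequality gives one side. If both hold, or if $A_a$ is constant near $x$, then $a$ is bracketed. ∎

Until the end of Section A.4, fix networks $P_n$ with mesh tending to zero and measures $\nu_n$ satisfying (5). Call a domain $U$ *rigid* if, for each compact $C\subset U$, the set $C\cap P_n$ is settled for all large $n$. Our aim is to show that $T'$ is rigid.

### A.2 A first rigid ball

**Lemma 3.** *Some ball centred at $x_0$ is rigid.*

*Proof.* Say that $y$ is *between* $x$ and $z$ if $A_a(y)$ lies in the closed interval $I_a$ with endpoints $A_a(x)$ and $A_a(z)$, for every $a$. For stations $x,y,z$, equation (5) gives

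$$\nu_n(S\text{ separates }y\text{ from both }x\text{ and }z)=\frac{D(x,y)+D(y,z)-D(x,z)}2=\sum_a\operatorname{dist}(A_a(y),I_a). \tag{6}$$

This mass is zero when $y$ is between $x$ and $z$.

Let $\mathcal A$ be the set of factors that do not vanish near $x_0$, and let $\ell_a$ be their differentials at $x_0$. Choose a plane through $0$ on which the $\ell_a$ are pairwise linearly independent. In that plane, choose $v_a\ne0$ and $w_a$ with $\ell_a(v_a)=0$ and $\ell_a(w_a)=1$. For small $\kappa>0$, put

$$r_a^+=v_a-\kappa w_a,\qquad r_a^-=-v_a-2\kappa w_a,\qquad e_a=r_a^+-r_a^-.$$

No $\ell_c$, $c\in\mathcal A$, vanishes at $e_a$. Moreover, $\ell_a(r_a^\pm)<0$, while $\ell_c(r_a^+)$ and $\ell_c(r_a^-)$ have opposite signs for $c\ne a$.

For $a\ne b$, the segments $[r_a^-,r_a^+]$ and $[r_b^-,r_b^+]$ cross at a point $z=O(\kappa)$. Neither of their lines contains $0$. Hence $-z=\alpha e_a+\beta e_b$ with $\alpha,\beta$ non-zero and of order $O(\kappa)$. For $\tau\in(1/3,2/3)$, the points

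$$x=z+\alpha e_a/\tau,\qquad y=z+\beta e_b/(1-\tau)$$

are interior to the two segments, and $\tau x+(1-\tau)y=0$. The direction of $x-y$ varies with $\tau$, so we can choose $\tau$ such that no $\ell_c$ vanishes at $x-y$. The following relations now hold strictly for all the forms $\ell_c$:

- $z$ and $x$ are between $r_a^-$ and $r_a^+$;
- $z$ and $y$ are between $r_b^-$ and $r_b^+$;
- $0$ is between $x$ and $y$.

Over all pairs $a,b$, we have listed finitely many strict inequalities. By differentiability, they hold for the $A_c$ after applying the map $w\mapsto x_0+\rho w$ with $\rho$ small. By continuity, there is a ball $B\subset T'$ centred at $x_0$ such that, for large $n$, they persist when $x_0$ is replaced by any point of $B$ and the other points by nearby stations. We keep the same names for these stations.

Let $\mathcal C_a$ be the family of sets charged by $\nu_n$ that split $B\cap P_n$ and do not separate $r_a^-$ from $r_a^+$. These families are disjoint. Indeed, by (6), a set in $\mathcal C_a\cap\mathcal C_b$ would put $z$ on the same side as $r_a^\pm$ and as $r_b^\pm$. It would then put $x$, $y$ and all of $B\cap P_n$ on that side too.

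Let $\nu^a$ be the restriction of $\nu_n$ to $\mathcal C_a$, with each set complemented if necessary so that it omits $r_a^\pm$. By (6), for $s\in B\cap P_n$,

$$\nu^a(s\in S)=A_a(s)-A_a(r_a^-)\vee A_a(r_a^+)-q_a,$$

where $q_a$ is the mass of the sets that separate all of $B\cap P_n$ from both $r_a^-$ and $r_a^+$. Put $\nu^a=0$ for $a\notin\mathcal A$, let $\nu^0$ be the remaining mass, and apply Lemma 1. ∎

### A.3 Relations between valley functions

A function $g:[0,1]\to\mathbb R$ has a *valley* at $v$ if it is non-increasing on $[0,v]$ and non-decreasing on $[v,1]$. Such a function satisfies

$$g(y)\le g(x)\vee g(z)\qquad\text{whenever }x\le y\le z. \tag{7}$$

**Lemma 4.** *Let $U$ be a domain, and let $V_n\subset U$ be finite sets such that each non-empty open subset of $U$ meets $V_n$ for all large $n$. There is $\eta>0$ such that the following holds for every compact $C\subset U$ and all large $n$.*

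*Suppose that $t\in\bar T$ satisfies $\operatorname{dist}(t,U)<\eta$, that each $g_a$ has a valley at $A_a(t)$, and that $\sum_ag_a\circ A_a$ is constant on $V_n$. Then each $g_a\circ A_a$ is constant on $C\cap V_n$.*

*Proof.* Call a family $g=(g_a)$ of valley functions a *relation* if $\sum_ag_a\circ A_a$ is constant on $V_n$. Let $\omega_n(g,C)$ be the largest of the oscillations of the $g_a\circ A_a$ on $C\cap V_n$. Fix a closed ball $B_0\subset U$.

In Steps 1 and 2, $g^n$ is a relation for each $n$ in some subsequence, its valleys $v_a^n$ converge to $v_a$, and $\omega_n(g^n,B_0)\le1$. Write $f_a^n=g_a^n\circ A_a$. By subtracting constants, we may assume that all the $f_a^n$ vanish at one point of $B_0\cap V_n$. Then

$$\sum_af_a^n=0\text{ on }V_n,\qquad |f_a^n|\le1\text{ on }B_0\cap V_n. \tag{8}$$

*Step 1: for each compact $C\subset U$, the $f_a^n$ are bounded on $C\cap V_n$, uniformly in $n$.*

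Say that $f_a^n$ is *bounded near* $x$ if it is bounded on $N\cap V_n$, uniformly in $n$, for some neighbourhood $N$ of $x$. Call $x\in U$ *tame* if this holds for all $a$. The tame points form an open set. Let $\Omega$ be its component containing the interior of $B_0$, and put

$$l_a=\inf_\Omega A_a,\quad r_a=\sup_\Omega A_a,\quad E_a=F_a(l_a)\cup F_a(r_a)\cup F_a(v_a),\quad Z=\bigcup_{a\ne b}(E_a\cap E_b).$$

Condition (iii) gives $\mathcal H^{p-1}(Z)=0$.

Let $x\in U\cap\bar\Omega$ with $x\notin E_a$. We claim that $f_a^n$ is bounded near $x$. If $A_a$ is constant near $x$, this holds because every neighbourhood of $x$ meets $\Omega$.

Otherwise $u=A_a(x)$ lies in $(l_a,r_a)\setminus\{v_a\}$. Choose $\epsilon>0$ with $[u-2\epsilon,u+2\epsilon]\subset(l_a,r_a)\setminus\{v_a\}$. For large $n$, the function $g_a^n$ is monotone on this interval. Since $\Omega$ is connected, it contains points where $A_a=u-\epsilon$ and points where $A_a=u+\epsilon$. Near these points $f_a^n$ is bounded. Monotonicity then bounds $g_a^n$ on $[u-\epsilon/2,u+\epsilon/2]$, which proves the claim.

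If $x\in(U\cap\bar\Omega)\setminus Z$, the claim applies to all factors but at most one, and (8) bounds the remaining one. So $x$ is tame, and therefore $x\in\Omega$. Thus $\Omega\setminus Z$ is non-empty, open and closed in $U\setminus Z$. By Lemma 8 it equals $U\setminus Z$, so tame points are dense in $U$.

Finally, let $x\in U$ be arbitrary. By Lemma 2(b), the density of tame points and (7), each $f_a^n$ is bounded above near $x$. By (8), each is also bounded below. Every point is therefore tame, and Step 1 follows by compactness.

*Step 2: if $v_a=A_a(t_0)$ for all $a$ and some $t_0\in\bar U$, then $\omega_n(g^n,B_0)\to0$ along a further subsequence.*

Apply Helly's selection theorem to the functions $\arctan g_a^n$. We may then assume that $g_a^n\to g_a$ pointwise, with values in $[-\infty,\infty]$. The limit is non-increasing on $[0,v_a)$ and non-decreasing on $(v_a,1]$. Let $\Lambda_a$ be the countable set consisting of $0$, $v_a$ and the discontinuities of $g_a$. Put

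$$f_a=g_a\circ A_a,\qquad Y=U\setminus\bigcup_a\bigcup_{u\in\Lambda_a}F_a(u).$$

Fronts are closed and nowhere dense in $T$, so $Y$ is dense in $U$ by Baire's theorem. We have

$$f_a^n(s_n)\to f_a(y)\qquad\text{whenever }s_n\to y\in Y. \tag{9}$$

Indeed, either $A_a$ is constant near $y$, or $A_a(y)\notin\Lambda_a$. In the second case, the $g_a^n$ are eventually monotone on a fixed neighbourhood of $A_a(y)$, and $g_a$ is continuous at that point. By (8), (9) and Step 1, the $f_a$ are bounded on $Y\cap C$ for every compact $C\subset U$, and $\sum_af_a=0$ on $Y$.

We next rule out jumps. Suppose that $A_a\not\equiv0$ on $U$, and let $u\in A_a(U)$. By Lemma 2(a) and Condition (iii), some $x\in F_a(u)\cap U$ lies on no front $F_b(w)$ with $b\ne a$ and $w\in\Lambda_b$. Each $f_b$ with $b\neq a$ is continuous at $x$, and finite there by the local bound on $Y$. Hence $f_a(y)$ has a finite limit as $y\to x$ within $Y$. Approaching $x$ through $U^+$ and through $U^-$ gives

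$$g_a(u+)=g_a(u-)\ \text{ if }u>0,\qquad g_a(0+)=g_a(0)\ \text{ if }u=0.$$

If $v_a$ is a positive element of $A_a(U)$, redefine $g_a(v_a)$ as this common limit. This does not change $f_a$ on $Y$. Now every $g_a$ is finite and continuous on $A_a(U)$, including when $A_a(U)=\{0\}$. Consequently $\sum_af_a=0$ on all of $U$.

Let $\lambda_a=\inf_Uf_a\in[-\infty,\infty)$. Since $g_a$ decreases towards $v_a=A_a(t_0)$, we have $f_a(x)\to\lambda_a$ as $x\to t_0$ within $U$. This happens for all factors simultaneously, so $\sum_a\lambda_a=0$. It follows that $f_a\equiv\lambda_a$ on $U$ for every $a$.

Suppose that $s_n\in B_0\cap V_n$ converges along a subsequence. Apply Lemma 2(b) at the limit point, and choose points of $Y$ in the two bracketing open sets. Then (7) and (9) give $\limsup f_a^n(s_n)\le\lambda_a$ for every $a$. As $\sum_af_a^n(s_n)=0=\sum_a\lambda_a$, we get $f_a^n(s_n)\to\lambda_a$. Since $B_0$ is compact, $\omega_n(g^n,B_0)\to0$.

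*Step 3: conclusion.*

There is $\eta>0$ such that, for large $n$, every relation with valleys $A_a(t)$ and $\operatorname{dist}(t,U)<\eta$ has $\omega_n(g,B_0)=0$. Otherwise we could find counterexamples along a subsequence with $t_n\to t_0\in\bar U$. Rescaling them so that $\omega_n(g^n,B_0)=1$ would contradict Step 2.

Now fix $C$. Suppose that, for infinitely many $n$, some relation satisfies $\omega_n(g^n,B_0)=0<\omega_n(g^n,C)$. Rescale it so that $\omega_n(g^n,C)=n$, and pass to a subsequence along which the valleys converge. This contradicts Step 1. ∎

### A.4 Continuation, and proof of Theorem 1

Let $C$ be a compact set with non-empty interior. Denote by $\alpha_a$ and $\beta_a$ the minimum and maximum of $A_a$ on $C\cap P_n$, and put $\bar A_a=(A_a\vee\alpha_a)\wedge\beta_a$.

**Lemma 5.** *Let $U$ be rigid. There is $\eta>0$ such that, for every compact $C\subset U$ with non-empty interior and all large $n$, the measure $\nu_n$ has a decomposition with the following properties. For all $a\in[K]$ and all stations $t,t'$ at distance less than $\eta$ from $U$:*

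**(a)** *$\nu^a(t\in S)=\bar A_a(t)-\alpha_a$;*

**(b)** *$\nu^a(t\in S,t'\notin S)=0$ if $A_a(t)\le A_a(s)\le A_a(t')$ for some $s\in C\cap P_n$;*

**(c)** *$\nu^0(t\in S)=\sum_b|A_b(t)-\bar A_b(t)|$.*

*Proof.* By exhausting $U$ with compact sets sufficiently slowly, we obtain settled sets $V_n\subset U\cap P_n$ that eventually contain $C\cap P_n$ for each compact $C\subset U$. Let $\eta$ be given by Lemma 4 for these sets.

A *label* is a pair $(a,u)$ with $u\in L_a:=[\min_{V_n}A_a,\max_{V_n}A_a)$. It induces a cut of $V_n$ through the set $\{A_a>u\}$. Since $V_n$ is settled, the $\nu_n$-mass of each cut equals the Lebesgue measure of the labels that induce it.

Spread the mass of each set $S$ that splits $V_n$ uniformly over the labels inducing the same cut. When $S$ receives the label $(a,u)$, complement it if necessary so that $S\cap V_n=\{A_a>u\}\cap V_n$. The labels are now distributed according to Lebesgue measure. Let $\pi_a^t(u)\in[0,1]$ be the conditional probability that $t\in S$, given the label $(a,u)$.

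For $s\in V_n$, the labelled mass separating $s$ from $t$ is

$$\sum_a\int_{L_a}\Big[\pi_a^t(u)+\mathbf 1_{\{u<A_a(s)\}}\big(1-2\pi_a^t(u)\big)\Big]du.$$

The unlabelled sets do not split $V_n$, so this differs from $D(s,t)$ by a term that does not depend on $s$. By the definition of $D$, the same is true with $\mathbf 1_{\{u<A_a(t)\}}$ in place of $\pi_a^t(u)$. Subtracting the two expressions shows that $\sum_ag_a^t\circ A_a$ is constant on $V_n$, where

$$g_a^t(x)=\int_{L_a\cap[0,x]}\big(\pi_a^t(u)-\mathbf 1_{\{u<A_a(t)\}}\big)\,du .$$

Because $0\le\pi_a^t\le1$, the function $g_a^t$ has a valley at $A_a(t)$. By Lemma 4, for large $n$ and all stations $t$ within $\eta$ of $U$,

$$g_a^t\text{ is constant on the set }A_a(C\cap P_n). \tag{10}$$

Let $\nu^a$ be the mass with labels $(a,u)$, $u\in[\alpha_a,\beta_a)$. The remaining sets do not split $C\cap P_n$. Complement them if necessary so that they miss $C\cap P_n$, and call the resulting measure $\nu^0$.

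The equality $g_a^t(\alpha_a)=g_a^t(\beta_a)$ gives (a). In the situation of (b), property (10) gives $\pi_a^t=0$ almost everywhere on $[A_a(s),\beta_a)$, and $\pi_a^{t'}=1$ almost everywhere on $[\alpha_a,A_a(s))$. This proves (b).

Finally, fix $s\in C\cap P_n$. By (a) and (b), the measure $\nu^a$ separates $s$ from $t$ with mass $|\bar A_a(t)-A_a(s)|$. Subtracting these masses from $D(s,t)$ gives (c). ∎

**Lemma 6.** *$T'$ is rigid.*

*Proof.* The union of a chain of rigid domains is a rigid domain, because each of its compact subsets lies in one member. By Lemma 3 and Zorn's lemma, there is a maximal rigid domain $U$. Suppose that $U\ne T'$.

There is a point $x\in T'\cap\partial U$ at which $U$ brackets every factor except possibly one, say $b$. If $U$ is dense in $T'$, any point of $T'\setminus U$ will do, by Lemma 2(b) applied to $T'$. Otherwise $T'\cap\partial U$ disconnects $T'$, so it is not $\mathcal H^{p-1}$-null. By Lemma 2(c) and Condition (iii), the points where two factors fail to be bracketed form a null set. So $x$ exists in this case too.

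By Lemma 2(c), factor $b$ is bounded on at least one side at $x$. Let $B\subset T'$ be a ball centred at $x$, of radius less than $\eta$, and contained in all the neighbourhoods that occur in these bounds. Let $C\subset U$ be any compact set containing a ball in each of the corresponding open sets. For large $n$, the following holds on $(C\cup B)\cap P_n$: we have $\bar A_a=A_a$ for $a\neq b$, and $A_b-\bar A_b$ is either non-negative throughout or non-positive throughout.

Take the decomposition of Lemma 5. In the non-negative case, add $\nu^0$ to $\nu^b$. In the other case, add to $\nu^b$ the image of $\nu^0$ under complementation. By Lemma 5(a) and (c), the hypothesis of Lemma 1 now holds, so $(C\cup B)\cap P_n$ is settled.

Every compact subset of $U\cup B$ lies in such a set $C\cup B$. Hence $U\cup B$ is rigid, which contradicts maximality. ∎

*Proof of Theorem 1.* If either part failed, there would be counterexamples $(P_n,\nu_n)$ with mesh tending to zero. It therefore suffices to prove each conclusion for all large $n$.

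We first reduce to cuts. Suppose that a settled set $V$ contains three stations whose pairwise correlations vanish. Every set charged by $\nu_n$ or by $\mu$ contains at most one of them. Hence neither measure gives mass to the trace $V$. Moreover, only one side of each cut of $V$ can carry mass, and it is the same side for both measures. So $(\nu_n)_V=\mu_V$. For large $n$, Condition (iv) supplies such stations, close to three points that we may take in $T'$.

We now use Lemma 5 with $U=T'$, so that it covers all stations. By Condition (iv), we may require $C$ to contain, for each $a$, a ball on which $A_a=0$. Then $\alpha_a=0$.

**Proof of (a).** Enlarge $W$ by small closed balls in $T'$ around the three points just mentioned. It still contains no maximiser. Let $C$ contain, for each $a$, a ball on which $A_a>\max_WA_a$. Then $\bar A_a=A_a$ on $W$. By Lemma 5(a) and Lemma 1, the set $W\cap P_n$ is settled.

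**Proof of (b).** By Condition (v), the peaks have disjoint neighbourhoods $N_1,\dots,N_K$, open in $\bar T$, with the following property. For all $a$ and all $b\ne c$, either $A_a$ vanishes on one of $N_b$ and $N_c$, or an open interval separates $A_a(N_b)$ from $A_a(N_c)$.

For each such interval, let $C$ contain a ball on which $A_a$ takes its values in that interval. For each $a$, let $C$ also contain a ball on which $A_a>\max_{\bar T\setminus N_a}A_a$. Then the *cap* $\{t\in P_n:A_a(t)>\beta_a\}$ lies in $N_a$. By Lemma 5(c), the sets charged by $\nu^0$ lie in the union of the caps.

Let $t$ and $t'$ belong to the caps of distinct factors $b$ and $c$. For every $a$, some station of $C$ has its $A_a$-value between $A_a(t)$ and $A_a(t')$. By Lemma 5(a) and (b), the measure $\nu^a$ separates $t$ and $t'$ with mass $|\bar A_a(t)-\bar A_a(t')|$. Equation (5) therefore gives

$$\nu^0(S\text{ separates }t,t')=(A_b(t)-\beta_b)+(A_c(t')-\beta_c)=\nu^0(t\in S)+\nu^0(t'\in S).$$

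So no set charged by $\nu^0$ meets two caps. For each $a$, transfer to $\nu^a$ the mass of the non-empty sets that lie in the cap of $a$. Then $\nu^a(t\in S)=A_a(t)$ for every station $t$, and Lemma 1 shows that $P_n$ is settled. ∎

*Proof of Corollary 1.* For $J\subset T'$, apply Theorem 1(a) with $W=J$ and a sufficiently dense network containing $J$. Replacing a point $s$ of $J$ by $t$ changes $\theta(J)$ by at most $D(s,t)$. The general case follows because $T'$ is dense in $\bar T$. ∎

### A.5 Proofs of Theorems 2 and 3

Conditions (i)–(v) are now assumed.

**Lemma 7.** *On every network $P$ of sufficiently small mesh, any two non-empty sets $\{A_a>u\}\cap P$ and $\{A_b>v\}\cap P$, with $a\ne b$ and $u,v\ge0$, differ in at least two stations.*

*Proof.* Otherwise there are counterexamples with mesh tending to zero, with $a$ and $b$ fixed, and with levels $u_n\to u$ and $v_n\to v$. If $u=\max A_a$ and $v=\max A_b$, the two sets shrink to distinct peaks. They are then disjoint, which is a contradiction.

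By symmetry, we may assume that $u<\max A_a$. By Condition (iv), $u\in A_a(T')$. Let $x\in F_a(u)\cap T'$. By Lemma 2(a), for large $n$, any given neighbourhood of $x$ contains two stations with $A_a>u_n$ and two with $A_a\le u_n$. It therefore contains a station with $A_b>v_n$ and another with $A_b\le v_n$. It follows that $x\in F_b(v)$.

Thus $F_a(u)\cap T'\subset F_b(v)$. Since the left side has positive $\mathcal H^{p-1}$-measure, this contradicts Condition (iii). ∎

**A reference set of bounded size.** Fix $h_1$ such that Theorem 1(b) and Lemma 7 apply to networks of mesh at most $h_1$. Fix a finite set $R_0\subset\bar T$ of mesh at most $h_1/2$ that contains the peaks, and such that each $A_a$ takes distinct positive values on $R_0\cap\bar G_a$. This is possible by Condition (v), because cluster boundaries and positive level sets are nowhere dense. Under Condition (vi), let $R_0$ also meet every set $G_a\setminus\bar G_b$ with $a\neq b$.

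Given a network $P$, replace each peak $x_a^*$ by a station maximising $A_a$ over $P$. Replace every other point of $R_0$ by a nearest station. Call the resulting set $R$. The displacements tend to zero with the mesh of $P$. Hence there are $h_0,\gamma>0$ such that, whenever $P$ has mesh at most $h_0$:

- $R$ has mesh at most $h_1$;
- the positive values of each $A_a$ at distinct stations of $R$ are at least $\gamma$ apart, and are at least $\gamma$;
- under Condition (vi), $R$ meets every set $G_a\setminus G_b$ with $a\ne b$.

Let $\nu$ be an exceedance measure on $P$, and put $\varepsilon=\|\chi_\nu-\chi_A\|_\infty$. For $t,t'\in P$, put $V=R\cup\{t,t'\}$. By Theorem 1(b), the only non-negative measure $\lambda$ on the non-empty subsets of $V$ with $\lambda(s,s'\in S)=\chi_A(s,s')$ for all $s,s'\in V$ is $\mu_V$. The matrix of this linear system depends only on $|V|\le|R_0|+2$. Lemma 9 therefore gives a constant $H$, independent of $P$, $\nu$, $t$ and $t'$, such that

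$$\|\nu_{R\cup\{t,t'\}}-\mu_{R\cup\{t,t'\}}\|_1\le H\varepsilon. \tag{11}$$

Let $n_a=|R\cap G_a|$. For $1\le j\le n_a$, let $S_{a,j}$ consist of the $j$ stations of $R$ with the largest values of $A_a$. Let $\mathcal L_a$ be the family of sets $S\subset P$ whose trace on $R$ is one of the $S_{a,j}$. These families are disjoint by Lemma 7. Since $R$ contains a station maximising $A_a$, the $a$th term of (3) is carried by $\mathcal L_a$.

*Proof of Theorem 2.* Put $r=|J|$. The sets that meet $J$ and belong to no $\mathcal L_a$ have $\mu$-mass zero. By (11), their $\nu$-mass is at most $rH\varepsilon$.

Fix $a$, and list $J$ as $t_1,\dots,t_r$ in decreasing order of $A_a$. Say that $S\in\mathcal L_a$ has an *ascent* at $i<r$ if $t_i\notin S$ and $t_{i+1}\in S$. This event has $\mu$-mass zero, so its $\nu$-mass is at most $H\varepsilon$. Let $\mathcal N$ be the family of sets in $\mathcal L_a$ with at least one ascent. Then $\nu(\mathcal N)\le rH\varepsilon$.

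Define

$$\mathcal D_i=\{S\in\mathcal L_a:t_i\in S,\ t_{i+1}\notin S\},$$

omitting the last requirement when $i=r$. By (11), $|\nu(\mathcal D_i)-\mu(\mathcal D_i)|\le H\varepsilon$.

A set of $\mathcal L_a\setminus\mathcal N$ that meets $J$ belongs to exactly one $\mathcal D_i$, and its trace on $J$ is then $\{t_1,\dots,t_i\}$. A set with $q\ge1$ ascents belongs to at most $q+1\le2q$ of the $\mathcal D_i$. Hence $\sum_i\nu(\mathcal D_i\cap\mathcal N)\le2rH\varepsilon$. The contribution of $\mathcal L_a$ to $\|\nu_J-\mu_J\|_1$ is therefore at most

$$\nu(\mathcal N)+\sum_{i=1}^r|\nu(\mathcal D_i\setminus\mathcal N)-\mu(\mathcal D_i)|\le4rH\varepsilon .$$

The theorem follows with $M=(4K+1)H$. ∎

*Proof of Theorem 3.* Let $\nu$ be the exceedance measure (3) associated with $A'$, and take $\varepsilon_0<\gamma/H$. Each $S_{a,j}$ has $\mu_R$-mass at least $\gamma$. By (11), it has positive $\nu_R$-mass. It is therefore an upper level set on $R$ of some column of $A'$, and we say that this column *carries* it. The sets carried by a single column are nested.

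Put $S_{a,j}=S_{a,n_a}$ for $j>n_a$. We claim that, for $a\ne b$ and $j'\in\{j,j+1\}$, neither of $S_{a,j}$ and $S_{b,j'}$ contains the other. Suppose otherwise. By Condition (vi) and the choice of $R$, the smaller set is not the trace of its whole cluster, so it has at least $j$ elements. The larger has at most $j+1$. This contradicts Lemma 7.

Take first $j'=j$. The $K$ sets $S_{1,j},\dots,S_{K,j}$ must be carried by different columns. Thus $K'=K$, and each of these sets is carried by exactly one column.

Take next $j'=j+1$. The column carrying $S_{b,j+1}$ carries no $S_{a,j}$ with $a\ne b$, so it is the column carrying $S_{b,j}$. After a permutation, column $a$ is therefore the only column carrying any of the $S_{a,j}$.

Consequently, for every station $t$,

$$A'_a(t)\ge\nu(S\in\mathcal L_a,\ t\in S),\qquad A_a(t)=\mu(S\in\mathcal L_a,\ t\in S).$$

The families $\mathcal L_a$ are disjoint, so (11) gives $\sum_a(A_a(t)-A'_a(t))_+\le H\varepsilon$. Both rows sum to one, and hence $\|A'(t)-A(t)\|_1\le2H\varepsilon$. ∎

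## Appendix B. Proof of Section 4

*Proof of Theorem 4.* Part (a) follows from Theorem 2 and the triangle inequality.

For (b), let $M_1$ be the constant of Theorem 3. On $\mathcal E$, the true matrix is feasible in the first step of the estimator. Hence $\hat K\le K$, and $|\chi_{\hat A}-\chi_A|\le2\delta$ on $Q\times Q$. For small $\delta_0$, Theorem 3 gives $\hat K=K$ and, after a permutation, $\|\hat A(s)-A(s)\|_1\le2M_1\delta$ for all $s\in Q$.

Let $t\in P\setminus Q$. In the second step, the vector $w=A(t)$ has objective value at most $(1+2M_1)\delta$. So $|\chi_{\hat A}-\chi_A|\le(2+2M_1)\delta$ on the network $Q\cup\{t\}$. A second application of Theorem 3 bounds the row errors on this network by $M_1(2+2M_1)\delta$, up to some permutation.

Any two columns of $A$ differ by at least $\gamma$ at some station of $Q$. For small $\delta_0$, this permutation must therefore coincide with the first one. This proves the bound on the rows. The bound on the extremal coefficients follows from it and from (4), after multiplying the constant by $K$. ∎

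## Appendix C. Supplementary lemmata

Both statements are standard. We include the short proof of the first.

**Lemma 8.** *If $U\subset\mathbb R^p$ is open and connected and $\mathcal H^{p-1}(Z)=0$, then $U\setminus Z$ is connected and dense in $U$.*

*Proof.* The set $Z$ is Lebesgue null, which gives density. Using chains of overlapping balls, it suffices to join two points $x,y\notin Z$ of a ball contained in $U$. Radial projection from $x$ is locally Lipschitz away from $x$, so it maps $Z$ to a null subset of the sphere. The same holds for $y$. Hence, for almost every $w$ in the ball, both segments $[x,w]$ and $[w,y]$ avoid $Z$. ∎

**Lemma 9 (Hoffman 1952).** *For every real matrix $\Gamma$, there is $H<\infty$ with the following property. Whenever $\{x\ge0:\Gamma x=b\}$ is non-empty and $y\ge0$, the $\ell_1$-distance from $y$ to this set is at most $H\|\Gamma y-b\|_\infty$.*
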